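# Object detection under the linear subspace model at every resolution: finite-sample error control and the minimax signal strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finding the centers of many objects in a noisy image, when each object is an unknown combination of $M$ known functions. Existing error guarantees keep the localization tolerance fixed and reach the nominal level only for strong objects in the limit of large images. We give an algorithm that controls the family-wise error rate or the false discovery rate for every image size, every tolerance $\delta$ and all object amplitudes. We also determine, up to constant factors, the weakest objects that any such procedure can find. The required amplitude grows like $\delta^{-\kappa}$, where $\kappa$ is a rational number determined by the basis. We prove that $1\le\kappa\le 2M-1$, and that both bounds are attained. The exponent is an odd integer in one dimension and can be fractional in two.

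## 1 Introduction

A cryo-electron micrograph shows many copies of a molecule at unknown positions, under heavy noise. These positions are needed to reconstruct the molecule, and similar tasks arise in fluorescence microscopy and astronomy. A useful guarantee must say that few reported points are wrong, that few objects are missed, and that the reported points are close to the true centers.

For positive unimodal objects, [15] and [4] test the heights of local maxima. They obtain asymptotic control of the family-wise error rate (FWER) or the false discovery rate (FDR), counting any point in an object's support as correct. Eldar, Mor Waknin, Davenport, Bendory, Schwartzman and Shkolnisky [8] treat objects in a known linear subspace, and count a point as correct only within $\delta/2$ of a center. Consider an image of side $L$ in $\mathbb R^d$ with $N\asymp L^d$ objects of norm at least $a$. Their Theorems 2.2 and 2.3 give asymptotic error control, with power tending to one, if $a^2/L^d\to\infty$. The tolerance $\delta$ is fixed and must satisfy a *localization property*.

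The strongest later result we know is due to Mor Waknin and Shkolnisky [13]. They reduce the requirement to $a^2\gtrsim\log L$. For the power of the Benjamini–Hochberg (BH) procedure [1], they need only $a\to\infty$ and $a^2\gtrsim\log(L^d/N)$, and they show that this logarithm cannot be improved in general. They too fix $\delta$ and assume the localization property. Their FWER bound exceeds the nominal level by a term depending on the weakest object, and their FDR guarantee is asymptotic.

Localization accuracy has been studied separately. The papers [5, 10] construct confidence regions for peaks with nondegenerate curvature. Debarnot and Weiss [6] bound the location error of an isolated object through the principal angle between the subspace and its translates, taking the behavior of this angle as a hypothesis. We use the same angle and determine how it can vanish.

In this paper the tolerance is a free parameter. Let $n\asymp L^d$ be the number of object-sized cells in the image. We show that error rate at most $\alpha$ and power at least $1-\alpha$ are achievable precisely when $a^2$ is at least of the order of

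$$
\Gamma_{\rm FWER}=\log\frac nN+\delta^{-2\kappa}\log\frac N\alpha,
\qquad
\Gamma_{\rm FDR}=\log\frac nN+\delta^{-2\kappa}\log\frac1\alpha ,
\tag{1}
$$

respectively. With a known template one has $\kappa=1$. With unknown coefficients, a change of shape can imitate a small translation, and $\kappa$ can be as large as $2M-1$. Exponents of this form occur in super-resolution [7] and finite mixtures [11], where they come from colliding sources. Here they occur for a single isolated object.

Our contributions are the following.

1. We control the FWER and the FDR at the nominal level in finite samples, with no condition on the number or amplitudes of the objects and no ergodicity.
2. We prove matching upper and lower bounds (1), uniformly in $L,N,\delta$ and $\alpha$. The algorithm knows neither $N$ nor $a$. The first term in (1), and the sufficiency of logarithmic growth at fixed $\delta$, are already in [13].
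3. We establish the existence and the sharp range of $\kappa$ for an arbitrary basis.
4. For a large class of bases we remove the localization property, and ask only that the objects do not overlap.

## 2 Theory

### 2.1 Problem setup

Write $|\cdot|$ for the maximum norm on $\mathbb R^d$ and $\|\cdot\|$ for the $L^2$ norm. Let $C(t,b)$ be the open cube with center $t$ and side $b$, and let $T_hf=f(\cdot-h)$. Let $\psi_1,\dots,\psi_M\in C_c^\infty(C(0,B))$ be real and orthonormal, with span $\mathcal V$. On $\overline{C(0,L)}$, $L\ge B$, we observe

$$
y=x+z,\qquad x=\sum_{i=1}^N T_{\tau_i}f_i,\qquad 0\ne f_i\in\mathcal V,\quad \tau_i\in\Omega:=\{t:|t|\le (L-B)/2\}.
$$

The noise $z$ is a measurable, centered, stationary Gaussian field with variance $\sigma^2\in(0,\infty)$. Put $a=\min_i\|f_i\|$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\mathcal V$, $B$ and $d$.

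Let $P_t$ be the orthogonal projection onto $T_t\mathcal V$. The score map of [8] is $S^y(t)=\|P_ty\|^2$. At $t$ it sees only the objects indexed by $I(t)=\{i:|t-\tau_i|<B\}$.

A procedure returns a finite set of points. A point is *false* if it lies in no cube $C(\tau_i,\delta)$. Let $V$ be the number of false reported points, and let $W$ be the number of these cubes that contain a reported point. Define

$$
\mathrm{FWER}=\mathbb P[V\ge1],\qquad
\mathrm{FDR}=\mathbb E\frac{V}{\max\{V+W,1\}},\qquad
\mathrm{Power}=\frac{\mathbb EW}{N}.
$$

These agree with the definitions in [8] when reported points are at least $\delta$ apart. This is the case both there and for our algorithm.

**Assumptions.** We work under either of the following.

**(A)** For known $\delta_0\in(0,2B]$ and $\rho\in(0,1]$, distinct centers are more than $B+\frac32\delta_0$ apart, and

$$
S^x(t)\le(1-\rho)\max_{i\in I(t)}\|f_i\|^2\qquad\text{for all } t\in\Omega\setminus\textstyle\bigcup_iC(\tau_i,\delta_0).
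\tag{2}
$$

The tolerance is any $\delta\in(0,\delta_0]$.

**(B)** Distinct centers are at least $B$ apart. The tolerance is any $\delta\in(0,B/2]$.

Maxima and suprema over the empty set are zero. The separation and localization assumptions of [8] at tolerance $\delta_0$ imply (A), by Claim A.1. Assumption (B) says only that the cubes carrying the objects are disjoint.

### 2.2 Algorithm's outline

Tile $\mathbb R^d$ by a grid of half-open cubes of side $B/3$. Let $Q_1,\dots,Q_n$ be the cells that meet $\Omega$, with centers $v_j$. Then $N\le n\le(3L/B)^d$.

Let $P_{s,s'}$ project onto $T_s\mathcal V+T_{s'}\mathcal V$, and put $\zeta(v,R)=\sup\{\|P_{s,s'}z\|:|s-v|,|s'-v|\le R\}$. The noise near cell $j$ is measured by

$$
Z_j=\frac8\rho\,\sup_{k\in\{0,1,\dots\}}\frac{\zeta(v_j,(3k+4)B)}{(1+\rho/4)^{k}}\quad\text{under (A)},
\qquad
Z_j=\|z\|_{L^2(C(v_j,5B))}\quad\text{under (B)}.
$$

The algorithm uses the noise law only through a number $\nu$ such that

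$$
\mathbb E\,\Psi(Z_j)\le2,\qquad \Psi(u):=e^{u^2/\nu^2}.
\tag{3}
$$

Claim A.2 gives a valid $\nu$ that requires only the variance of the noise and does not depend on $L$ or $\delta$.

**Step 1. Score map.** Under (A), use $S^y$ and set $r=2B+\delta_0$. Under (B), set $r=B$ and use

$$
R^y(t)=\operatorname{dist}_{L^2(C(0,B))}\big(y(t+\cdot),\ \mathcal N_\delta\big).
$$

Here $\mathcal N_\delta$ consists of the restrictions to $C(0,B)$ of all finite sums $\sum_lT_{h_l}g_l$ with $g_l\in\mathcal V$, $|h_l|\ge\delta/2$, and $|h_l-h_{l'}|\ge B$ for $l\ne l'$. It contains $0$. Both score maps are continuous.

**Step 2. Candidates.** As in [8], repeatedly select a maximizer $t$ of the score over what remains of $\Omega$, and remove $C(t,r)$. Break ties lexicographically.

**Step 3. Evidence.** For a candidate $t$, put $D(t)=R^y(t)$ under (B). Under (A), put

$$
D(t)=\Big(S^y(t)-\sup\{S^y(s):s\in\Omega,\ \delta/2\le|s-t|<\delta_0/2\}\Big)_+^{1/2}.
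$$

**Step 4. Test values.** Define the seminorms $H_j(u)=\max\{\|P_tu\|:t\in\Omega,\ |t-v_j|\le2B\}$. Let $\hat\lambda$ be the largest $\lambda\in[1,n]$ with

$$
\sum_{j=1}^n\min\{\Psi(H_j(y)),\lambda\}\le 5n/\alpha .
$$

For a candidate $t\in Q_j$, set

$$
w_j=\min\{\Psi(H_j(y))^{1/8},\hat\lambda\},\qquad
p(t)=\frac{36}{\alpha\,w_j}\,\Psi(D(t))^{-1/2}.
$$

**Step 5. Multiple testing.** The Bonferroni version reports the candidates with $p(t)\le\alpha/n$. The BH version finds the largest $k$ for which the $k$-th smallest test value is at most $k\alpha/n$, and reports those $k$ candidates. If there is no such $k$, it reports nothing.

The height of a peak shows that an object is nearby, but does not show where its center is. Step 3 therefore tests how much worse the fit becomes when the center is moved, as likelihood-ratio confidence sets do [16]. Step 4 is a form of hypothesis weighting [9]. It concentrates the error budget near visible objects, which keeps $\log(n/N)$ from being multiplied by $\delta^{-2\kappa}$.

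### 2.3 Theoretical guarantees

Error control needs no further hypothesis.

**Theorem 2.1.** Assume (A) or (B), and let $\alpha\in(0,1)$. For every basis, every $L$, every $N\ge0$ and all amplitudes, the Bonferroni version has $\mathrm{FWER}\le\alpha$ and the BH version has $\mathrm{FDR}\le\alpha$.

*Proof.* See Appendix B.

Power depends on how well $\mathcal V$ can be distinguished from its translates.

**Definition 2.2.** Put

$$
\vartheta(h)=\min_{f\in\mathcal V,\ \|f\|=1}\operatorname{dist}(f,T_h\mathcal V),\qquad
\omega(\varepsilon)=\inf_{|h|\ge\varepsilon}\vartheta(h).
$$

We call $\mathcal V$ *identifiable* if $\mathcal V\cap T_h\mathcal V=\{0\}$ for all $h\ne0$. We call it *connected* if each of its nonzero elements has connected support.

Identifiability is unavoidable for small tolerances: if $f=T_hg$, then $f$ at $\tau$ and $g$ at $\tau+h$ produce the same data. It is a purely qualitative condition, and the next theorem makes it quantitative.

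**Theorem 2.3 (Contact exponent).** For every basis there are a rational number $\kappa\in[1,2M-1]$ and a constant $c>0$ such that

$$
\min_{|h|=\varepsilon}\vartheta(h)=(c+o(1))\,\varepsilon^\kappa\qquad(\varepsilon\to0).
$$

If $\partial_vf\in\mathcal V$ for some nonzero $f\in\mathcal V$ and some nonzero $v\in\mathbb R^d$, then $\kappa\ge3$. Otherwise $\kappa=1$. If $d=1$, then $\kappa$ is an odd integer.

*Proof.* See Appendix C.

**Theorem 2.4 (Power).** Let $N\ge1$ and $\alpha\le1/2$. Suppose that one of the following holds:

- (A), with $\delta=\delta_0$;
- (A), with $\mathcal V$ identifiable;
- (B), with $\mathcal V$ identifiable and connected.

Then:

1. The Bonferroni version has $\mathrm{Power}\ge1-\alpha$ if $a^2\ge C\nu^2\,\Gamma_{\rm FWER}$. The BH version has $\mathrm{Power}\ge1-\alpha$ if $a^2\ge C\nu^2\,\Gamma_{\rm FDR}$.
2. The bound $\mathrm{Power}\ge1-6\exp(-ca^2\delta^{2\kappa}/\nu^2)$ holds for the Bonferroni version if $a^2\delta^{2\kappa}\ge C\nu^2\log(n/\alpha)$. It holds for the BH version if $a^2\delta^{2\kappa}\ge C\nu^2\log(n/(\alpha N))$.

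*Proof.* See Appendix D.

A lower bound needs some noise at all frequencies. We assume that, for some $c_0>0$ and some integer $k_0>d/4$,

$$
\text{the spectral measure of } z \text{ dominates } c_0(1+\|\xi\|_2^2)^{-2k_0}\,d\xi .
\tag{4}
$$

All Matérn covariances, including the exponential one, satisfy (4).

**Theorem 2.5 (Lower bound).** Assume (4). Let $\alpha,\beta\in(0,1/10]$, $\delta\in(0,2B]$, $a>0$ and $1\le N\le\lfloor L/(7B)\rfloor^d$. Suppose a procedure has $\mathrm{FDR}\le\alpha$ and $\mathrm{Power}\ge1-\beta$ on every configuration of exactly $N$ objects with norms at least $a$ and centers at least $5B$ apart. Then

$$
a^2\ge c\,\big(\Gamma_{\rm FDR}+\delta^{-2\kappa}\log(1/\beta)\big).
$$

If it also has $\mathrm{FWER}\le\alpha$ on these configurations, then $a^2\ge c\,\Gamma_{\rm FWER}$. Here $c$ depends also on $c_0$ and $k_0$.

*Proof.* See Appendix E.

These configurations satisfy the separation in (B). They satisfy (A) whenever $\rho\le\omega(\delta_0/2)^2$, because $S^x(t)=\|f_i\|^2-\operatorname{dist}(f_i,T_{t-\tau_i}\mathcal V)^2$ when $I(t)=\{i\}$. For identifiable $\mathcal V$ this bound on $\rho$ is positive. Theorems 2.1, 2.4 and 2.5 thus establish (1).

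In the asymptotic regime of [8], they read as follows.

**Corollary 2.6.** In the setting of Theorem 2.4, fix $\alpha$, let $NB^d/L^d\to A>0$, and allow $\delta$ to depend on $L$. The error rates are at most $\alpha$ for every $L$. The power tends to one

- for the Bonferroni version if $a^2\delta^{2\kappa}\ge C\nu^2\log L$;
- for the BH version if $a\delta^\kappa/\nu\to\infty$.

If (4) holds, $\alpha\le1/10$ and $A<7^{-d}$, then neither condition can be improved, beyond the constant, by any procedure on the configurations of Theorem 2.5.

*Proof.* The ratio $n/N$ is bounded, so Theorem 2.4(2) applies. For necessity, use Theorem 2.5 with $\beta\to0$. ∎

Taking $\delta=\delta_0$ gives the conclusions of both main theorems of [8], with no extra condition on the basis. Under their hypothesis $a^2/L^d\to\infty$, one need not even know $\rho$. Running the algorithm with $\rho=1/\log L$ is valid for large $L$, and then $\nu^2=O((\log L)^{d+3})$ by Claim A.2.

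## 3 Examples

Let $\varphi(t)=\exp(-1/(R^2-\|t\|_2^2))$ on a ball of radius $R<B/2$, extended by zero. Every nonzero function in Sections 3.1 and 3.2 is analytic in the open ball, so its support is the closed ball. Those spaces are therefore identifiable and connected.

### 3.1 Windowed polynomials

Let $\mathcal V=\{u\varphi:\deg u\le k\}$. We have

$$
\partial_v(u\varphi)=\Big(\partial_vu-\frac{2(v\cdot t)\,u}{(R^2-\|t\|_2^2)^2}\Big)\varphi .
$$

This lies in $\mathcal V$ exactly when $(R^2-\|t\|_2^2)^2$ divides $u$. Hence $\kappa=1$ for $k\le3$, and $\kappa\ge3$ for $k\ge4$. Adding the quartic terms worsens the attainable tolerance under FDR control from order $a^{-1}$ to order $a^{-1/3}$ at best.

### 3.2 The largest exponent

Let $\mathcal V=\operatorname{span}\{\partial_1^l\varphi:0\le l<M\}$. The diagonal Padé approximant of the exponential gives polynomials $P,Q$ of degree $M-1$ with $Q(0)=1$ and $e^uQ(u)-P(u)=O(u^{2M-1})$. By Taylor's theorem,

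$$
\|T_{-\varepsilon e_1}Q(\varepsilon\partial_1)\varphi-P(\varepsilon\partial_1)\varphi\|=O(\varepsilon^{2M-1}),
$$

while $Q(\varepsilon\partial_1)\varphi\to\varphi$. So $\kappa=2M-1$, for every $M$ and $d$.

### 3.3 Fractional exponents

Let $d=2$, $k\ge2$, $X=\partial_1$ and $Y=\partial_2$. Take bumps $\varphi_0,\dots,\varphi_{k-1}$ as above, on disjoint closed discs of different radii in $C(0,B)$. Let $\mathcal V$ be spanned by these bumps and by

$$
\chi_0=X\varphi_0,\qquad \chi_i=X\varphi_i+Y\varphi_{i-1}\quad(0<i<k),\qquad \chi_k=Y\varphi_{k-1}-X^3\varphi_0 .
$$

Every support is a union of some of the discs, so $\mathcal V$ is identifiable. Claim C.5 shows that $\kappa=3+2/k$.

## 4 Discussion and future research

The authors of [8] ask for non-asymptotic bounds and for bases that permit a small tolerance. Theorems 2.1 and 2.4 show that, at positive object density, a sufficiently large fixed signal-to-noise ratio gives FDR at most $\alpha$ and power at least $1-\alpha$ at every image size. Theorem 2.3 answers the design question at the level of rates. An identifiable space has the best rate exactly when it contains no directional derivative of any of its nonzero elements.

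Our constants are conservative, and we have not evaluated the algorithm on data. Under (B), each score requires a search over the positions of up to $2^d$ objects. The exponent $\kappa$ describes the least favorable coefficients, and Claim A.4 shows how particular objects can be easier. Sharp constants, overlapping objects and growing $M$ are not treated here.

## Appendix A. Auxiliary claims

Two properties of Step 2 are used throughout.

- Distinct candidates are at least $r/2$ apart. So each cell, and each cube $C(\tau_i,\delta)$, contains at most one candidate.
- Each $s\in\Omega$ is removed by a candidate at distance less than $r/2$ whose score is at least the score of $s$.

Note also that $H_j(z)\le Z_j$, and that the cubes $C(\tau_i,\delta)$ are disjoint.

**Claim A.1.** Suppose distinct centers are more than $B+\frac32\delta_0$ apart and the localization property of [8] holds. That is, for each $i$ there is $q_i\in C(\tau_i,\delta_0)$ with $S^x(q_i)-S^x(t)\ge\rho\|f_i\|^2$ for all $t$ outside $\bigcup_{l<i}C(\tau_l,2B)\cup\bigcup_{l\ge i}C(\tau_l,\delta_0)$. Then (2) holds.

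*Proof.* If $I(t)$ is empty, then $S^x(t)=0$. Otherwise the property applies to $t$ with $i=\min I(t)$. By separation $I(q_i)\subset\{i\}$, so $S^x(q_i)\le\|f_i\|^2$. ∎

**Claim A.2.** Condition (3) holds with $\nu^2=C_d\,\sigma^2B^d\rho^{-d-3}$ under (A), and with $\nu^2=3\sigma^2(5B)^d$ under (B).

*Proof.* Suppose $Z_j^2\le\int z^2\,d\mu$ for a deterministic measure of total mass $|\mu|$. Jensen's inequality gives

$$
\mathbb E\exp\big(Z_j^2/(3\sigma^2|\mu|)\big)\le\mathbb E\exp\big(z(0)^2/(3\sigma^2)\big)=\sqrt3<2 .
$$

Under (B), take Lebesgue measure on $C(v_j,5B)$. Under (A), bound each projection by the $L^2$ norm of $z$ on $C(v_j,(6k+10)B)$, and bound the supremum of the squares by their sum. This gives

$$
|\mu|=64\rho^{-2}\sum_{k\ge0}(1+\rho/4)^{-2k}((6k+10)B)^d\le C_dB^d\rho^{-d-3}.\qquad∎
$$

Under (A), call a candidate *stray* if it lies in no cube $C(\tau_i,\delta_0)$.

**Claim A.3 (Stray candidates are low).** Under (A), a stray candidate $t$ with $|t-v_j|\le3B$ satisfies $\|P_ty\|\le Z_j$.

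*Proof.* Consider any stray candidate $t$ with $H:=\|P_ty\|>(8/\rho)\,\zeta(t,B)$. Then $\|P_tx\|>(1-\rho/8)H$. By (2), some $i\in I(t)$ has

$$
\|f_i\|\ge\frac{1-\rho/8}{1-\rho/2}\,H\ge(1+3\rho/8)H .
$$

Hence $\|P_{\tau_i}y\|\ge(1+\rho/4)H$. The candidate $t'$ that removes $\tau_i$ therefore satisfies

$$
\|P_{t'}y\|\ge(1+\rho/4)H,\qquad |t'-t|<B+r/2\le3B .
$$

It is also stray. Indeed, $t'\in C(\tau_i,\delta_0)$ would give $|t-t'|<r/2$ although $t'\neq t$. Likewise, $t'\in C(\tau_l,\delta_0)$ with $l\ne i$ would give $|\tau_l-\tau_i|<B+\delta_0$.

Iterate this step, starting from the candidate in the statement. The scores increase strictly, so after some $k\ge0$ steps we reach a stray candidate $t^*$ with $\|P_{t^*}y\|\le(8/\rho)\zeta(t^*,B)$. Since $|t^*-v_j|\le(3k+3)B$,

$$
(1+\rho/4)^k\|P_ty\|\le(8/\rho)\,\zeta(v_j,(3k+4)B).\qquad∎
$$

Define the *margin* of object $i$ by

$$
m_i=\begin{cases}
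\|f_i\| & \text{under (A) with }\delta=\delta_0,\\
\inf_{|h|\ge\delta/4}\operatorname{dist}(f_i,T_h\mathcal V) & \text{under (A) with }\delta<\delta_0,\\
\operatorname{dist}(f_i,\mathcal N_\delta) & \text{under (B)}.
\end{cases}
$$

In all cases $m_i\le\|f_i\|$.

**Claim A.4 (Evidence of false and true candidates).** Assume (A) or (B).

1. Every false candidate $t\in Q_j$ has $D(t)\le Z_j$.
2. If $\tau_i\in Q_j$ and $Z_j<m_i/3$, then some candidate $t\in C(\tau_i,\delta)$ has $D(t)\ge m_i/2$. The cell $Q_{j'}$ containing $t$ has $H_{j'}(y)\ge\frac23\|f_i\|$.

*Proof under (A).* Let $s\in\Omega$ with $|s-\tau_i|<\delta_0$, and put $\eta=\|P_{s,\tau_i}z\|$. By separation, $u:=P_{s,\tau_i}y=T_{\tau_i}f_i+P_{s,\tau_i}z$. Therefore

$$
S^y(\tau_i)-S^y(s)=\|u-P_su\|^2-\|u-P_{\tau_i}u\|^2
\ge\big(\operatorname{dist}(f_i,T_{s-\tau_i}\mathcal V)-\eta\big)_+^2-\eta^2 .
\tag{5}
$$

For part 1, a stray $t$ has $D(t)\le\|P_ty\|\le Z_j$ by Claim A.3. Any other false $t$ has $\delta/2\le|t-\tau_i|<\delta_0/2$ for some $i$. Then $\tau_i$ enters the supremum defining $D(t)$, and (5) with $s=t$ gives $D(t)\le\eta\le Z_j$.

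For part 2, let $t$ be the candidate that removes $\tau_i$. Then $\|P_ty\|\ge\|f_i\|-Z_j\ge\frac23\|f_i\|>Z_j$, so $t$ is not stray. By separation, $t\in C(\tau_i,\delta_0)$. If $\delta=\delta_0$, then $D(t)=\|P_ty\|\ge m_i/2$.

If $\delta<\delta_0$, then (5) gives

$$
S^y(\tau_i)-S^y(s)\ge m_i^2/3\qquad\text{whenever } s\in\Omega,\ \ \delta/4\le|s-\tau_i|<\delta_0 .
$$

Since $S^y(t)\ge S^y(\tau_i)$, it follows that $|t-\tau_i|<\delta/4$. Every $s$ in the supremum defining $D(t)$ then lies in the displayed range, so $D(t)^2\ge m_i^2/3$. This also holds if there is no such $s$.

*Proof under (B).* If $t$ is false, then $x(t+\cdot)$ restricts to an element of $\mathcal N_\delta$. So $R^y(t)\le Z_j$ whenever $|t-v_j|\le2B$, which proves part 1. In part 2, the candidate $t$ that removes $\tau_i$ has

$$
R^y(t)\ge R^y(\tau_i)\ge m_i-Z_j\ge\tfrac23m_i>Z_j .
$$

It is therefore within $\delta/2\le B/4$ of a center. As $|t-\tau_i|<B/2$, that center is $\tau_i$.

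In both settings $|\tau_i-v_{j'}|\le2B$, so $H_{j'}(y)\ge\|P_{\tau_i}y\|\ge\frac23\|f_i\|$. ∎

**Claim A.5 (Neighbors cannot imitate an object).** If $\mathcal V$ is connected, then $\operatorname{dist}(f,\mathcal N_\delta)\ge c\,\omega(\delta/2)\|f\|$ for all $f\in\mathcal V$.

*Proof.* Choose $\gamma>0$ such that all elements of $\mathcal V$ are supported in $K=\{|t|\le B/2-4\gamma\}$. Put $\Sigma=C(0,B)\setminus K$, and write $\|\cdot\|_E$ for the norm of $L^2(E)$. We first show that

$$
\min\{\|g\|_{K+h},\ \|g\|_{(K+h)^c}\}\le C\|g\|_{\Sigma+h}\qquad(g\in\mathcal V,\ h\in\mathbb R^d).
\tag{6}
$$

This is trivial for $|h|\ge B$. Otherwise choose $h^*$ within $\gamma$ of $h$ from a fixed finite net. The shell $\Sigma^*=\{B/2-3\gamma<|t-h^*|<B/2-\gamma\}$ lies in $\Sigma+h$.

By connectedness, an element of $\mathcal V$ that vanishes on $\Sigma^*$ vanishes either on the whole region inside the shell or on the whole region outside it. A vector space is not the union of two proper subspaces, so one region works for all such elements. By finite dimensionality, the norm of any $g\in\mathcal V$ on that region is at most $C\|g\|_{\Sigma^*}$. The inner region contains $K+h$. The outer region, together with $\Sigma+h$, covers $(K+h)^c$. This proves (6).

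Now let $\|f\|=1$, let $u=\sum_lu_l$ with $u_l=T_{h_l}g_l$ be as in the definition of $\mathcal N_\delta$, and put $\varepsilon=\|f-u\|_{C(0,B)}$. Since $\omega\le1$, we may assume that $\varepsilon$ is below a small constant. We may also discard the terms with $|h_l|\ge B$, which leaves at most $2^d$ terms.

The terms have disjoint supports and $f$ vanishes on $\Sigma$, so $\|u_l\|_\Sigma\le\varepsilon$. By (6), each $u_l$ has norm at most $C\varepsilon$ on $K$ or on $K^c$. Discard those of the first kind. The remaining sum $u'$ satisfies $\|f-u'\|\le C\varepsilon$ on all of $\mathbb R^d$. Hence one of its terms, say $u_1$, has norm at least $2^{-d-1}$.

On $C(h_1,B)$ we have $u'=u_1$. Thus $\|f\|_{\Sigma+h_1}\le C\varepsilon$ and $\|f\|_{K+h_1}\ge2^{-d-1}-C\varepsilon$. Applying (6) to $f$ gives $\|f\|_{(K+h_1)^c}\le C\varepsilon$. Therefore $\omega(\delta/2)\le\|f-u_1\|\le C\varepsilon$. ∎

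## Appendix B. FWER and FDR control

*Proof of Theorem 2.1.* Let $G=\{\sum_j\Psi(Z_j)\le4n/\alpha\}$. By (3) and Markov's inequality, $\mathbb P[G^c]\le\alpha/2$.

We compare the random weights with deterministic ones. Let $\lambda^*$ be the largest $\lambda\in[1,n]$ with

$$
\sum_j\min\{\Psi(H_j(x))^{1/4},\lambda\}\le9n/\alpha,
$$

and put $w_j^*=\min\{\Psi(H_j(x))^{1/4},\lambda^*\}$. Since $H_j(x)/2\le\max\{H_j(y),Z_j\}$,

$$
\min\{\Psi(H_j(x))^{1/4},\hat\lambda\}\le\min\{\Psi(H_j(y)),\hat\lambda\}+\Psi(Z_j).
$$

Summing over $j$ shows that $\hat\lambda\le\lambda^*$ on $G$. Also $H_j(y)^2\le2H_j(x)^2+2Z_j^2$. Hence $w_j\le w_j^*\Psi(Z_j)^{1/4}$ on $G$.

Let $U=\sum\alpha/(n\,p(t))$, where the sum is over all false candidates. Each cell holds at most one candidate, so Claim A.4(1) gives

$$
\mathbb E[U\mathbf 1_G]\le\frac{\alpha^2}{36n}\sum_jw_j^*\,\mathbb E\Psi(Z_j)\le\frac\alpha2 .
$$

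For the Bonferroni version, $\mathbf 1\{V\ge1\}\le U$. For the BH version we use the self-consistency argument of [2, 17]. If $k\ge1$ points are reported, then $V+W=k$, and each reported point has $1/k\le\alpha/(n\,p(t))$. So $V/k\le U$. In both cases the error rate is at most $\mathbb E[U\mathbf 1_G]+\mathbb P[G^c]\le\alpha$. ∎

## Appendix C. The contact exponent

The first claim is a form of Pólya's theorem on two-point interpolation [14]; compare the work on sparse shifts in [12]. We include its proof.

**Claim C.1.** Let $G_0,\dots,G_{k-1}$ be real numbers with $G_0\ne0$, and let $F_i=\sum_{l\le i}G_l/(i-l)!$. Then $(F_i,G_i)\ne(0,0)$ for more than $k/2$ indices $i<k$.

*Proof.* The polynomial $P(u)=\sum_lG_lu^{k-1-l}/(k-1-l)!$ has degree $k-1$. Its derivative of order $k-1-i$ equals $G_i$ at $0$ and $F_i$ at $1$. Let $n_l$ and $e_l$ count the distinct zeros of $P^{(l)}$ in $(0,1)$ and in $\{0,1\}$, respectively.

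Rolle's theorem gives $n_{l+1}\ge n_l+e_l-1$ for $l\le k-2$. Since $n_{k-1}=e_{k-1}=0$, we get $\sum_le_l\le k-1$. So at least $k+1$ of the $2k$ numbers $F_i,G_i$ are nonzero. ∎

The next claim is the source of the bound $2M-1$.

**Claim C.2.** Let $E\subset\mathbb R[X]$ be a linear subspace, and let $g_0,\dots,g_{k-1}\in E$ with $g_0\ne0$. Suppose that

$$
f_i:=\sum_{l\le i}\frac{X^{i-l}g_l}{(i-l)!}\in E\qquad\text{for all } i<k .
$$

Then $\dim E>k/2$.

*Proof.* Let $\mathcal D$ be the set of degrees of the nonzero elements of $E$, so that $\#\mathcal D=\dim E$. Put $w=\max_{i<k}(\deg g_i-i)\ge0$. We prove by induction on $k$ that $\mathcal D$ has more than $k/2$ elements smaller than $w+k$.

Both $g_i$ and $f_i$ have degree at most $w+i$. Let $G_i$ and $F_i$ be their coefficients of $X^{w+i}$. Then $F_i=\sum_{l\le i}G_l/(i-l)!$, and $w+i\in\mathcal D$ whenever $(F_i,G_i)\neq(0,0)$.

Let $j$ be the first index with $G_j\ne0$. Claim C.1, applied to $G_j,\dots,G_{k-1}$, gives more than $(k-j)/2$ elements of $\mathcal D$ in $[w+j,w+k)$. If $j=0$, we are done. Otherwise apply the induction hypothesis to $g_0,\dots,g_{j-1}$, whose value of $w$ is smaller. It gives more than $j/2$ further elements of $\mathcal D$, all below $w+j$. ∎

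Let $\Phi(h)=(I-P_0)T_{-h}|_{\mathcal V}$. Then $\vartheta(h)=\sigma_{\min}(\Phi(h))$, the smallest singular value. Let $\mathcal W$ be the finite-dimensional space spanned by the derivatives of order less than $2M$ of elements of $\mathcal V$. Let $\Phi_*(h):\mathcal V\to\mathcal W$ be the Taylor polynomial of $\Phi$ of degree $2M-1$. In every Sobolev norm,

$$
\Phi(h)f-\Phi_*(h)f=O(|h|^{2M}\|f\|).
\tag{7}
$$

**Claim C.3.** For all small $h$, $\vartheta(h)\ge c|h|^{2M-1}$.

*Proof.* First let $d=1$. Put $\Phi_*$ in Smith normal form over $\mathbb R[h]$. Thus $\Phi_*=U_1\Delta U_2$, where $U_1,U_2$ are polynomial matrices with polynomial inverses and $\Delta$ is rectangular diagonal with entries $d_1,\dots,d_M$. Near zero, $\sigma_{\min}(\Phi_*(h))\asymp\min_l|d_l(h)|$. By (7), it suffices to show that no $d_l$ is divisible by $h^{2M}$.

Suppose one is. The corresponding column of $U_2^{-1}$ is a $\mathcal V$-valued polynomial $g(h)=\sum_ig_ih^i$ with $g_0\ne0$ and $\Phi_*(h)g(h)\equiv0$ modulo $h^{2M}$. Comparing coefficients gives

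$$
\sum_{l\le i}\frac{\partial^{\,i-l}g_l}{(i-l)!}\in\mathcal V\qquad(i<2M).
$$

Regard $\sum_{l\ge0}\partial^l\mathcal V$ as an $\mathbb R[X]$-module, with $X$ acting as $\partial$. It is finitely generated. It is also torsion-free, since a nonzero differential operator with constant coefficients annihilates no nonzero compactly supported function. Hence it is free, and there is a module homomorphism $\pi$ to $\mathbb R[X]$ with $\pi(g_0)\ne0$. Claim C.2, with $E=\pi(\mathcal V)$ and $k=2M$, gives $\dim E>M$. This is a contradiction.

Now let $d>1$. By symmetry we may assume $|h|=|h_1|$. For $\eta\in\mathbb R^{d-1}$ define

$$
J_\eta f(t_1)=\int f(t_1,t')\,e^{\eta\cdot t'}\,dt' .
$$

By uniqueness of the Laplace transform and finite dimensionality, there is a finite set of $\eta$ with $\max_\eta\|J_\eta f\|\ge c\|f\|$ on $\mathcal V$. Each $J_\eta$ is bounded on $L^2(C(0,3B))$, and $J_\eta T_h\mathcal V=T_{h_1}J_\eta\mathcal V$. The spaces $J_\eta\mathcal V\subset C_c^\infty(\mathbb R)$ have dimension at most $M$. So the one-dimensional case gives, for small $h$,

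$$
\operatorname{dist}(f,T_h\mathcal V)\ge c\max_\eta\operatorname{dist}(J_\eta f,T_{h_1}J_\eta\mathcal V)\ge c|h|^{2M-1}\|f\|.\qquad∎
$$

**Claim C.4.** Put $\ell=\frac12h\cdot\nabla$, and let $\Theta(h)=\ell-\ell^3/3+\cdots$ be the Taylor polynomial of $\tanh\ell$ of degree $2M-1$. Then, as $h\to0$,

$$
\vartheta(h)\asymp\tilde\vartheta(h):=\sigma_{\min}\big((I-P_0)\Theta(h)|_{\mathcal V}\big).
$$

*Proof.* Write $f=p+q$ and $g=p-q$ with $p,q\in\mathcal V$. By Taylor's theorem and the identity $\sinh=\cosh\cdot\tanh$,

$$
T_{-h/2}f-T_{h/2}g=(T_{-h/2}+T_{h/2})(\Theta(h)p+q)+O(|h|^{2M}\|p\|).
$$

As a map from $\mathcal W$ to $L^2$, the operator $T_{-h/2}+T_{h/2}$ tends to $2I$ in norm. Hence

$$
\|f-T_hg\|=(2+o(1))\|\Theta(h)p+q\|+O(|h|^{2M}\|p\|).
$$

Both $\vartheta$ and $\tilde\vartheta$ are $O(|h|)$. At a minimizer of either problem, it follows that $\|q\|=O(|h|)$, so both $\|f\|$ and $\|p\|$ tend to $1$. Thus each of $\vartheta,\tilde\vartheta$ is at most a constant times the other, plus $O(|h|^{2M})$. Claim C.3 absorbs the remainder. ∎

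*Proof of Theorem 2.3.* By the Tarski–Seidenberg theorem, $\varepsilon\mapsto\min_{|h|=\varepsilon}\sigma_{\min}(\Phi_*(h))$ is semialgebraic. By (7), Claim C.3 and $\Phi_*(0)=0$, it lies between $c\varepsilon^{2M-1}$ and $C\varepsilon$ for small $\varepsilon$. A positive semialgebraic function on an interval $(0,\varepsilon_0)$ equals $(c+o(1))\varepsilon^\kappa$ for some $c>0$ and rational $\kappa$ [3]. Here $1\le\kappa\le2M-1$, and (7) transfers the expansion to $\vartheta$.

The matrix polynomial in Claim C.4 is odd in $h$, with linear part $\frac12(I-P_0)\partial_h$. If this part is injective on $\mathcal V$ for every $h\ne0$, compactness gives $\kappa=1$. Otherwise $\tilde\vartheta(\varepsilon v)=O(\varepsilon^3)$ for some $v\neq0$, so $\kappa\ge3$.

For $d=1$, the matrix has the form $h\,\Xi(h^2)$ with $\Xi$ polynomial. The Smith form of $\Xi$ gives $\tilde\vartheta(h)\asymp|h|^{1+2l}$ for an integer $l\ge0$. ∎

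**Claim C.5.** The space in Section 3.3 has $\kappa=3+2/k$.

*Proof.* Write $\ell=uX+vY$ and $p=\sum_ib_i\varphi_i+\sum_ie_i\chi_i$ with $\|p\|\asymp1$. The functions $X^lY^{l'}\varphi_i$ are linearly independent. Modulo $\mathcal V$ we have

$$
X\varphi_0\equiv0,\qquad Y\varphi_{i-1}\equiv-X\varphi_i\quad(0<i<k),\qquad Y\varphi_{k-1}\equiv X^3\varphi_0 .
$$

The $e_i$ contribute to $\Theta(h)p$ only derivatives of even order, of total size comparable to $|h||e|$. Collecting the remaining coefficients shows that, up to $O(|h|^5)$, $\operatorname{dist}(\Theta(h)p,\mathcal V)$ is comparable to

$$
|h||e|+\sum_{0<i<k}|b_iu-b_{i-1}v|+|b_{k-1}v-b_0u^3/3|+|b_0||v||h|^2+\sum_{i>0}|b_i||h|^3 .
\tag{8}
$$

Take $e=0$, $u>0$, $v=(u^{k+2}/3)^{1/k}$ and $b_i=(v/u)^i$. Then (8) is $O(|h|^{3+2/k})$.

Conversely, suppose (8) is $o(|h|^{3+2/k})$ along a sequence $h\to0$. Then $e\to0$ and $b_i\to0$ for $i>0$. So $|b_0|\asymp1$, and the fourth term gives $v=o(u)$. The second and third terms give $b_0v^k/u^{k-1}=b_0u^3/3+o(|u|^3)$. Hence $|v|\asymp|h|^{1+2/k}$, and the fourth term is of order $|h|^{3+2/k}$. This is a contradiction, and Claim C.4 completes the proof. ∎

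## Appendix D. Power

*Proof of Theorem 2.4.* The function $\vartheta$ is continuous and equals $1$ for $|h|\ge B$. If $\mathcal V$ is identifiable, it is positive for $h\ne0$. Theorem 2.3 then gives $\omega(\varepsilon)\ge c\varepsilon^\kappa$ on $(0,2B]$. Together with Claim A.5, this shows that in all three cases

$$
m:=\min_im_i\ge c\,a\,\delta^\kappa .
$$

Call object $i$ *good* if the cell $Q_j$ containing $\tau_i$ has $Z_j<m/3$. By (3), each object fails to be good with probability at most $\varepsilon:=2e^{-m^2/(9\nu^2)}$. By Markov's inequality, fewer than $N/2$ objects are good with probability at most $2\varepsilon$. By Claim A.4(2), each good object has its own true candidate $t\in Q_{j'}$, with

$$
p(t)\le\frac{36}{\alpha\,w_{j'}}\,e^{-m^2/(8\nu^2)} .
\tag{9}
$$

The Bonferroni version reports all these candidates if the right side of (9) is at most $\alpha/n$. The BH version reports them all if it is at most $\alpha N/(2n)$ and at least $N/2$ objects are good.

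For part 2, use $w_{j'}\ge1$. The stated conditions give these inequalities, so the power is at least $1-3\varepsilon$.

For part 1, note that $H_j(x)\ne0$ forces $|v_j-\tau_i|<3B$ for some $i$. At most $18^dN$ cells have this property, and all other cells have $H_j(y)\le Z_j$. On the event $G$ of Appendix B, therefore,

$$
\sum_j\min\{\Psi(H_j(y)),\lambda\}\le18^dN\lambda+4n/\alpha ,
$$

which gives $\hat\lambda\ge n/(18^dN)$. If $a^2\ge18\nu^2\log(n/N)$, then Claim A.4(2) gives

$$
\Psi(H_{j'}(y))^{1/8}\ge e^{a^2/(18\nu^2)}\ge n/N .
$$

So $w_{j'}\ge n/(18^dN)$ on $G$. By (9), it now suffices that

$$
m^2\ge8\nu^2\log\frac{36\cdot18^dN}{\alpha^2}\quad\text{(Bonferroni)},\qquad
m^2\ge8\nu^2\log\frac{72\cdot18^d}{\alpha^2}\quad\text{(BH)}.
$$

For large $C$, the hypotheses imply these bounds, and also $3\varepsilon\le\alpha/2$. The power is then at least $1-3\varepsilon-\mathbb P[G^c]\ge1-\alpha$. ∎

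## Appendix E. The lower bound

*Proof of Theorem 2.5.* Constants may now depend on $c_0$ and $k_0$.

**Reduction to white noise.** By (4), $z$ has the law of $\Lambda^{-1}\dot W+z'$. Here $\dot W$ is white noise, $z'$ is an independent Gaussian field, and $\Lambda$ is a constant multiple of $(1-\sum_l\partial_l^2)^{k_0}$. So $y$ can be simulated from $\Lambda x+\dot W$, and it suffices to consider randomized procedures based on the latter. Since $\Lambda$ is a differential operator, objects with disjoint supports remain orthogonal.

Fix $n_0=\lfloor L/(7B)\rfloor^d$ sites on a grid of spacing $7B$ in $\overline{C(0,L-5B)}$.

**Two objects that are hard to distinguish.** We claim that there are $h$ with $|h|=\delta$ and $f,g\in\mathcal V$ of norm at least $1$ such that

$$
0<\|\Lambda(f-T_hg)\|\le C\delta^\kappa .
$$

For $\delta$ bounded below, take $f=g$ of norm one. For small $\delta$, Theorem 2.3 provides $h$ and a unit $f$ with $0<\|\Phi(h)f\|\le C\delta^\kappa$. Put $g=P_0T_{-h}f$, so that $T_{-h}f-g=\Phi(h)f$ and $\|g\|\ge1/2$. By (7) and the equivalence of norms on $\mathcal W$, the bound $C\delta^\kappa$ also holds in $H^{2k_0}$. Doubling $f$ and $g$ proves the claim.

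**The localization term.** We use a hypercube prior, as in Assouad's method. Choose $N$ sites $u_i$. Independently at each, place $af$ at $u_i$ if $\epsilon_i=0$, or $ag$ at $u_i+h$ if $\epsilon_i=1$, with equal probabilities. The two cubes $C(u_i,\delta)$ and $C(u_i+h,\delta)$ are disjoint.

Sufficient statistics are $Y_i=\mu\epsilon_i+\xi_i$, where the $\xi_i$ are independent standard normal and

$$
\mu=a\|\Lambda(f-T_hg)\|\le Ca\delta^\kappa .
$$

Given the data and the randomization, the $\epsilon_i$ are independent. The less likely value of $\epsilon_i$ has posterior probability $(1+e^{\mu|Y_i-\mu/2|})^{-1}$. Call site $i$ *doubtful* if this is at least

$$
\pi_0=\tfrac12e^{-\mu^2/2-2\mu}.
$$

A site is doubtful whenever $|\xi_i|\le2$, which has probability at least $0.95$.

Let $J$ count the doubtful sites with a reported point in at least one of their two cubes. The power bound gives $\mathbb EJ\ge0.85N$, and hence $\mathbb P[J\ge N/2]\ge0.7$. Let $V'\le N$ count the sites with a false point in one of their cubes. The false discovery proportion is at least $V'/(2N)$, so $\mathbb EV'\le2\alpha N$. We draw three conclusions.

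- Since $\mathbb EV'\ge\pi_0\,\mathbb EJ$, we have $\pi_0\le3\alpha$.
- A site with reported points in both cubes contributes to $V'$. So on average at least $0.75N$ sites are doubtful and have an empty cube. At each of them the object is missed with conditional probability at least $\pi_0$. Hence $\pi_0\le2\beta$.
- If $\mathrm{FWER}\le\alpha$, conditional independence gives $\alpha\ge0.7(1-e^{-N\pi_0/2})$. Hence $\pi_0\le6\alpha/N$.

The first conclusion gives $\pi_0\le0.3$. Thus $\mu\ge0.2$, and $\log(6/\pi_0)\le C\mu^2$. It follows that

$$
a^2\delta^{2\kappa}\ge c\log\frac1{\alpha\beta},
\qquad\text{and, under FWER control,}\qquad
a^2\delta^{2\kappa}\ge c\log\frac N\alpha .
\tag{10}
$$

In particular $a\ge c$, since $\delta\le2B$.

**The search term.** Let $k=\lfloor n_0/N\rfloor$, and form $N$ disjoint groups of $k$ sites. In group $i$, place $a\psi_1$ at a uniformly chosen site $\theta_i$, independently across groups. Call a site $u$ *claimed* if a reported point lies in $C(u,\delta)$.

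Since $\mathrm{FDR}\le0.1$, with probability at least $0.8$ we have $V\le W$. In that case at most $2N$ sites are claimed, so at most $N/5$ groups have more than ten claimed sites. Let $\mathcal C_i$ be the set of claimed sites in group $i$ if there are at most ten, and the empty set otherwise. Then

$$
\sum_i\mathbb P[\theta_i\in\mathcal C_i]\ge0.9N-0.2N-0.2N=N/2 .
$$

Fix $i$ with $\mathbb P[\theta_i\in\mathcal C_i]\ge1/2$. Let $\mathbb P_0$ be the joint law obtained by leaving object $i$ out of the data. Under $\mathbb P_0$, $\theta_i$ is independent of $\mathcal C_i$, so $\mathbb P_0[\theta_i\in\mathcal C_i]\le10/k$. The likelihood ratio $d\mathbb P/d\mathbb P_0$ has second moment $\exp(a^2\|\Lambda\psi_1\|^2)$. By the Cauchy–Schwarz inequality,

$$
\frac14\le\frac{10}k\exp\big(a^2\|\Lambda\psi_1\|^2\big).
$$

Since $n/N\le2\cdot42^dk$ and $a\ge c$, we obtain $\log(n/N)\le Ca^2$. Together with (10), this proves the theorem. ∎
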